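# Dynamic Wasserstein Robust Market Making with One Unknown Order-Flow Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, in the high-frequency limit, the multi-period Wasserstein robust market making problem in which each order flow keeps one unknown law throughout the session. At every radius, the value converges to that of a finite-dimensional convex program, the minimax gap vanishes, and an adaptive Gibbs policy is asymptotically optimal among all history-dependent policies. The worst case divides the transport budget between a change of volatility and an order too rare to be observed. We also obtain the sharp convergence rate in the additive model and show how the radius interacts with the trading horizon.

## 1 Introduction

A market maker earns the spread on each trade and carries the inventory that the trades leave behind. Since today's fills determine tomorrow's risk, the problem has been treated as one of stochastic control since Ho and Stoll [1] and Avellaneda and Stoikov [2]. Model uncertainty with relative-entropy penalties was studied in [3].

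Fang and Israel [4] proposed a data-driven model. Buy and sell orders are location-scale transforms of two independent variables, whose unknown laws lie in 2-Wasserstein balls around the data. Quotes are randomized and regularized by entropy. For one period, they derive a Gibbs policy from a two-dimensional program, which is convex when the radius is small relative to the sample variances. We study their model over a whole session, with the same unknown laws in every period.

Most work on dynamic robustness lets nature choose a new law in each period, which makes dynamic programming available; see [5] for market making. When the radius is proportional to the time step, such problems converge to control under drift uncertainty [6, 7]. Under diffusive scaling, the nonlinear central limit theorems of [8, 9] give volatility uncertainty. They require uniformly integrable second moments, which a 2-Wasserstein ball does not have.

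With one law for all periods, dynamic programming fails and the set of joint laws is not convex. Robust control without rectangularity is hard in general [10], and for i.i.d. Wasserstein ambiguity, [11] develops a hierarchy of convex relaxations. The closest exact result is that of Schöbi et al. [12]. They prove that linear policies are optimal in unconstrained linear-quadratic control with a common zero-mean law in a Gaussian-centered ball. Related linear-quadratic results appear in [13, 14]. We know of no exact solution beyond that class.

Here the controls may be constrained and nonconvex, they scale the noise, and the centers may be empirical. The answer contains a term that the linear-quadratic case lacks. The market maker should estimate the volatility, compute how much of the squared radius this estimate explains, and reserve all the remainder against a very rare, very large order.

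That worst-case mass can escape to infinity is known in static problems [15, 16]. Our work is to show that this, together with a change of covariance, exhausts what nature can do against a market maker who learns. The proof combines a convex-order confidence bound with Krylov's mollification method [17].

## 2 Model Setup

Divide $[0,T]$ into $N$ periods of length $\tau=T/N$. We take the order flows of [4], with mean and variance proportional to the period length:
$$\Delta N^\pm=\tau f^\pm(\epsilon^\pm)+\sqrt\tau\,h^\pm(\epsilon^\pm)\,\xi^\pm .$$
Inventory is marked to a martingale mid-price that is independent of the flows. The expected gain in one period is then $\tau R(\epsilon)$, where $R=\epsilon^+f^++\epsilon^-f^-$.

We allow $d$ assets and $m$ flows $\xi_i\in\mathbb R^{p_i}$, and put $p=\max_ip_i$. Quotes $\epsilon$ lie in a standard Borel space with a reference probability $\mu$. Starting from $q_0\in\mathbb R^d$, the inventory follows
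$$q_{k+1}=q_k+D(\epsilon_k,\xi_k),\qquad D(\epsilon,\xi)=\tau f(\epsilon)+\sqrt\tau\sum_{i=1}^m h_i(\epsilon)H_i\xi_i. \tag{1}$$
The functions $R$, $f$, $h_i$ are bounded and measurable, each $h_i$ is scalar, and $H_i\in\mathbb R^{d\times p_i}$. The two-sided model above has $d=p=1$, $m=2$, $H_\pm=\mp1$ and $f=f^--f^+$.

- **Assumption 1 (Unknown Laws).** The variables $\xi_{i,k}$ are independent, and $\xi_{i,k}$ has the same zero-mean law $\mathbb Q_i$ for all $k$. They are observed after period $k$.

- **Assumption 2 (Data).** Each center $\widehat{\mathbb Q}_i$ has mean zero, covariance $\widehat\Sigma_i$ and a finite fourth moment. A centered empirical law is the main example. Given radii $\delta_i>0$, the uncertainty set is
$$\mathcal U=\{(\mathbb Q_i)_{i\le m}:\ \mathbb Q_i\text{ has mean zero},\ W_2(\mathbb Q_i,\widehat{\mathbb Q}_i)\le\delta_i\}.$$

- **Assumption 3 (Inventory Penalty).** The penalty is $\varphi(q)=q^\top Aq-\psi(q)$, where $A\succeq0$ and $\psi$ is convex and Lipschitz. This covers $\eta q^2$ and the soft limit $\eta(|q|-\ell)_+^2$.

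The true laws have mean zero in [4] as well, and we impose this on the whole ball. A fixed nonzero mean would produce a drift of order $\sqrt N$ in (1).

A policy draws $\epsilon_k$ from a law $\pi_k$ that may depend on past quotes, past flows and private random numbers. For $\gamma>0$, its objective is
$$J_N(\pi,\mathbb Q)=\mathbb E\sum_{k=0}^{N-1}\tau\big[R(\epsilon_k)-\varphi(q_{k+1})-\gamma\,\mathrm{KL}(\pi_k\,|\,\mu)\big].$$
For uniform $\mu$, the last term is the entropy bonus of [4] up to a constant. We study
$$V_N=\sup_\pi\inf_{\mathbb Q\in\mathcal U}J_N(\pi,\mathbb Q),\qquad \overline V_N=\inf_{\mathbb Q\in\mathcal U}\sup_\pi J_N(\pi,\mathbb Q).$$
The second value is what a market maker could guarantee if told the laws in advance.

For matrices, $|\cdot|$ is the Frobenius norm. The Bures distance $d_B(S,S')=\min\{|L-S'^{1/2}|:LL^\top=S\}$ is a metric on positive semidefinite matrices [18]. By [19] and [20] respectively,
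$$d_B^2(\operatorname{Cov}X,\operatorname{Cov}Y)\le\mathbb E|X-Y|^2,\qquad d_B^2(S,S')\le\sqrt p\,|S-S'|. \tag{2}$$

## 3 Main Results

We first introduce a non-robust problem with an extra running charge. Let $A_i=H_i^\top AH_i$, and let $\lambda_i$ be its largest eigenvalue. For a vector of *reserves* $\beta\in\mathbb R_+^m$, set
$$c_\beta(\epsilon)=\sum_i\lambda_i\beta_i\,h_i(\epsilon)^2 .$$
Let $\mathbb P=(\mathbb P_i)$ be zero-mean laws with covariances $S=(S_i)$, and write $t_j=j\tau$ for the time remaining. Define $v_0=0$ and $v_j(q)=\gamma\tau\log\int M_j(q,\epsilon)\,\mu(d\epsilon)$, where
$$M_j(q,\epsilon)=\exp\Big\{\frac{R(\epsilon)-t_jc_\beta(\epsilon)}{\gamma}+\frac{\mathbb E^{\mathbb P}\big[(v_{j-1}-\tau\varphi)(q+D(\epsilon,\xi))\big]}{\gamma\tau}\Big\}. \tag{3}$$

By Proposition 1 below, when $\mathbb P$ has finite third moments these functions have a limit $U_{S,\beta}(t,q)$ as $\tau\to0$, and the limit depends on $\mathbb P$ only through $S$. It is a viscosity solution of an entropy-regularized HJB equation of the type introduced in [21]:
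$$\partial_tU=-\varphi+\gamma\log\int\exp\Big\{\frac{R-t\,c_\beta+\mathcal L^\epsilon U}{\gamma}\Big\}\,\mu(d\epsilon),\qquad U(0,\cdot)=0, \tag{4}$$
where $\mathcal L^\epsilon U=f\cdot\nabla U+\frac12\sum_ih_i^2\operatorname{tr}(H_iS_iH_i^\top\nabla^2U)$.

Next we define a policy $\pi^N$. Let $k_0=\lceil\sqrt N\rceil$ and $K=N^{1/(10(p+2))}$. For $\xi\sim\mathbb Q$, let $\mathbb Q^K$ be the law of $\xi\mathbf 1_{|\xi|\le K}$. The *trimmed law* is the zero-mean law
$$\mathbb Q^\flat=(1-K^{-1})\,\mathbb Q^K+K^{-1}\,\mathrm{Dirac}\big(-(K-1)\operatorname{mean}(\mathbb Q^K)\big).$$

1. **Observe.** Quote from $\mu$ for $k_0$ periods. Let $\widetilde{\mathbb Q}_i$ be the empirical law of flow $i$ in these periods. Put $\mathbb P_i=\widetilde{\mathbb Q}_i^\flat$ and $S_i=\operatorname{Cov}\mathbb P_i$.

2. **Reserve.** Put $\beta_i=b_i(S):=\big(\delta_i^2-d_B^2(S_i,\widehat\Sigma_i)\big)_+$, and compute (3).

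3. **Quote.** For $k\ge k_0$, use the Gibbs law $\pi_k(d\epsilon)\propto M_{N-k}(y_k,\epsilon)\,\mu(d\epsilon)$.

Here $y$ is a slightly perturbed copy of the inventory, with $y_{k_0}=q_{k_0}$ and $y_{k+1}=y_k+D(\epsilon_k,\xi_k+\zeta_k)$. The private variables $\zeta_{i,k}$ are independent. Each is zero with probability $1-K^{-4}$, and is otherwise uniform on the $2p_i$ points $\pm9p_i^{3/2}Ke_l$, where $(e_l)$ is the standard basis.

**Theorem 1.** *For matrices $L_i\in\mathbb R^{p_i\times p_i}$, define*
$$\Phi(L)=U_{S,\beta}(T,q_0),\qquad S_i=L_iL_i^\top,\qquad \beta_i=\delta_i^2-|L_i-\widehat\Sigma_i^{1/2}|^2,$$
*and let*
$$V=\min\big\{\Phi(L):\ |L_i-\widehat\Sigma_i^{1/2}|\le\delta_i\ \text{ for all } i\big\}. \tag{5}$$
*For every choice of radii, (5) is a convex program. With $a=1/(20(p+2))$, there is a constant $C$ such that for all large $N$,*
$$V-CN^{-a}\ \le\ \inf_{\mathbb Q\in\mathcal U}J_N(\pi^N,\mathbb Q)\ \le\ V_N\ \le\ \overline V_N\ \le\ V+CN^{-1/6}.$$

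The proof is in Appendix A. In the two-sided model, (5) has two variables, the volatilities $s^\pm$. Under the Poisson scaling $(h^\pm)^2=f^\pm$ and with $\varphi=\eta q^2$, the reserve acts as a fee of $\eta\beta^\pm t$ per share, where $t$ is the time to the close.

The order of limits matters. If $\mathbb Q$ is fixed before $N\to\infty$, only its covariance survives and the reserve is missed. The reserve appears because inventory can be unwound only at bounded speed, so a very large order of size $z$ costs about $\eta tz^2$.

We do not expect the exponent $a$ to be sharp. The exact rate can be found in the *additive model*, in which $d=p=1$, $H_i=\pm1$, each $h_i$ is a nonzero constant, and $\varphi=\eta q^2$ with $\eta>0$. Write $\sigma_i^2=\widehat\Sigma_i$, and let $U^0_s$ be the non-robust value with volatilities $s$ and $\beta=0$. Then
$$\Phi(s)=U^0_s(T,q_0)-\frac{\eta T^2}{2}\sum_ih_i^2\big(\delta_i^2-(s_i-\sigma_i)^2\big). \tag{6}$$
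For a law $\mathbb Q$ on $\mathbb R$, the slope of its quantile-quantile plot against the data is
$$s_i(\mathbb Q)=\frac1{\sigma_i}\int_0^1F_{\mathbb Q}^{-1}(u)\,F_{\widehat{\mathbb Q}_i}^{-1}(u)\,du .$$
Let $\hat s_{i,k}$ be this slope for the empirical law of the first $k$ observations of flow $i$, clipped to $[\sigma_i-\delta_i,\sigma_i+\delta_i]$. Set $\hat s_{i,0}=\sigma_i$.

**Theorem 2.** *In the additive model, suppose that the centers have bounded support and $\delta_i<\sigma_i$ for all $i$. Then $\overline V_N\le V+CN^{-1/2}$, and the policy*
$$\pi_k(d\epsilon)\propto\exp\Big\{\frac{R(\epsilon)+f(\epsilon)\,\partial_qU^0_{\hat s_k}(T-k\tau,q_k)}{\gamma}\Big\}\,\mu(d\epsilon) \tag{7}$$
*earns at least $V-CN^{-1/2}$ under every $\mathbb Q\in\mathcal U$. There are instances with $V_N\le V-cN^{-1/2}$ for some $c>0$ and all large $N$.*

The proof is in Appendix B.

## 4 Choosing the Radius $\delta$

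Following the robust profile principle of [22], also used in [4], the radius only has to cover the features of the true law that determine the policy. In our limit these are the covariances. The next theorem gives such a radius and shows that its price depends strongly on the horizon.

**Theorem 3.**

*(a) Suppose the true laws $\mathbb Q^0_i$ have mean zero and $d_B(\operatorname{Cov}\mathbb Q_i^0,\widehat\Sigma_i)\le\delta_i$. Then $\liminf_NJ_N(\pi^N,\mathbb Q^0)\ge V$, even if $\mathbb Q^0\notin\mathcal U$. For a scalar flow with variance $\sigma_0^2>0$, finite fourth moment $m_4>\sigma_0^4$ and $n$ i.i.d. historical observations, the radius*
$$\delta=z\sqrt{\frac{m_4-\sigma_0^4}{4\sigma_0^2\,n}}$$
*meets the condition with probability tending to $\Pr(|\mathcal N(0,1)|\le z)$.*

*(b) In the additive model, if $\|f\|_\infty\sqrt T\le\min_i|h_i|\sigma_i$, then $s_i=\sigma_i+\delta_i$ solves (5). The whole budget goes to volatility.*

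*(c) In the additive model, suppose $\mu(f>0)$ and $\mu(f<0)$ are positive. As $T\to\infty$, we have $U^0_s(T,q_0)=O(T)$ uniformly over feasible $s$, while*
$$V=-\frac{\eta T^2}{2}\sum_ih_i^2\delta_i^2+O(T).$$
*Every minimizer satisfies $|s-\sigma|^2=O(1/T)$. Almost the whole budget goes to the rare order.*

*(d) In the two-sided model with $\epsilon^\pm>0$, $f^\pm=(h^\pm)^2=\Lambda e^{-\epsilon^\pm/\ell}$, $\varphi=\eta q^2$ and common radius $\delta$, for all $N$ and $T$,*
$$V_N\le\frac{2\Lambda\ell^2}{e\,\eta\,\delta^2}.$$

By (b) and (c), inflating the volatility is exact for short sessions and gives the wrong order of magnitude for long ones. By (d), with the radius in (a), $n$ observations certify a total profit of at most $O(n)$, however long the session lasts. The proof is in Appendix C.

## Appendix A. Proof of Theorem 1

We prove four propositions and then combine them. Write $\langle q\rangle=1+|q|$. Constants $C$ may depend on the model, the centers, the radii, and bounds on second moments and reserves. They never depend on $N$ or on the policy.

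We use the Gibbs formula
$$\gamma\log\int e^{F/\gamma}d\mu=\max_\pi\Big\{\int F\,d\pi-\gamma\,\mathrm{KL}(\pi|\mu)\Big\}.$$
By backward induction, it shows that $v_j$ is the optimal $j$-period value under $\mathbb P$ with running charge $t\,c_\beta$. This remains true if the policy has extra information that is independent of future flows. Under any policy, $\mathbb E|q_k-q_0|^2\le Ct_k$.

### A.1 Step 1: The Non-Robust Recursion

**Proposition 1.** *Let $w_j(q)=v_j(q)+t_jq^\top Aq$, for $t_j\le T+2$.*

*(a) Each $w_j$ is convex and Lipschitz, with a Lipschitz constant independent of $\mathbb P,\beta,\tau$. Moreover, $|w_j(q)-w_l(q)|\le C\langle q\rangle|t_j-t_l|^{1/2}$.*

*(b) There is a viscosity solution $U_{S,\beta}$ of (4) with the following property. If the third absolute moments of the $\mathbb P_i$ are at most $M$, where $M\ge1$ and $M\sqrt\tau\le1$, then for $t_j\le T$,*
$$|v_j(q)-U_{S,\beta}(t_j,q)|\le C\langle q\rangle(M\sqrt\tau)^{1/3}.$$

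*Proof.* (a) We have
$$v_{j-1}-\tau\varphi=w_{j-1}+\tau\psi-t_jq^\top Aq. \tag{8}$$
Expanding the quadratic term in (3) gives
$$w_j(q)=\max_\pi\Big\{\int\big[\tau r_\tau(t_j,q,\epsilon)+\mathbb E^{\mathbb P}(w_{j-1}+\tau\psi)(q+D)\big]d\pi-\gamma\tau\,\mathrm{KL}(\pi|\mu)\Big\}, \tag{9}$$
where
$$r_\tau(t,q,\epsilon)=R-t\Big[2q^\top Af+\tau f^\top Af+\sum_ih_i^2\big(\operatorname{tr}(A_iS_i)+\lambda_i\beta_i\big)\Big].$$
Since $r_\tau$ is affine in $q$, (9) preserves convexity and increases the Lipschitz constant by at most $\tau(\operatorname{Lip}\psi+2t_j|A|\|f\|_\infty)$.

For the time estimate, iterate (9) from $l$ to $j$ and use the Lipschitz bound on $w_l$. Dropping the entropy cost gives the upper bound, and choosing $\pi=\mu$ gives the lower bound.

(b) Consider two schemes $(\tau,\mathbb P)$ and $(\tau',\mathbb P')$ with the same $S$ and $\beta$. Suppose $M\sqrt\tau\le\rho^3$ and $M'\sqrt{\tau'}\le\rho^3$, where $\rho\le1$. Put $w(t,\cdot)=w_{\lfloor t/\tau\rfloor}$, and define $w'$ likewise.

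Let $\tilde w(t,q)$ be the average of $w(t+s,q+y)$ against a fixed smooth probability kernel, rescaled to $\rho^2\le s\le2\rho^2$, $|y|\le\rho$. By (a),
$$|\tilde w-w|\le C\rho\langle q\rangle,\qquad |\partial_t^2\tilde w|\le C\rho^{-3}\langle q\rangle,\qquad |\partial_t^k\nabla^l\tilde w|\le C_{k,l}\,\rho^{1-2k-l}\quad(l\ge1).$$
Taylor's formula gives, uniformly in $\epsilon$,
$$\Big|\frac{\mathbb E\tilde w(t-\tau,q+D)-\tilde w(t,q)}{\tau}-(\mathcal L^\epsilon-\partial_t)\tilde w(t,q)\Big|\le C\langle q\rangle\Big(\frac{M\sqrt\tau}{\rho^2}+\frac{\tau}{\rho^3}\Big)\le C\rho\langle q\rangle. \tag{10}$$
The same estimate holds for the second scheme.

For a fixed $\pi$, (9) gives a linear inequality for $w$. Average it against the kernel, which changes $r_\tau$ and $\psi$ by at most $C\rho\langle q\rangle$, and apply (10). For every $\pi$ and $0\le t\le T$, we obtain
$$\int\big[r_0+\psi+(\mathcal L^\epsilon-\partial_t)\tilde w\big]d\pi-\gamma\,\mathrm{KL}(\pi|\mu)\le C\rho\langle q\rangle .$$
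Now apply (10) for the second scheme and sum along its optimal policy. Since $|\tilde w(0,q)|\le C\rho\langle q\rangle$, this gives $w'\le w+C\rho\langle q\rangle$ on $[0,T]$. Exchanging the schemes gives the reverse bound.

The schemes therefore have a common limit $W$, with the stated error. Set $U=W-tq^\top Aq$. For boundedly supported $\mathbb P$, the recursion is local, monotone and consistent with (4), so its locally uniform limit is a viscosity solution [23]. The rest of this appendix uses only the definition of $U$ as a limit. ∎

### A.2 Step 2: Convexity of the Outer Problem

**Proposition 2.** *The function $\Phi$ is convex on the feasible set of (5). On bounded sets of parameters,*
$$|U_{S,\beta}(T,q_0)-U_{S',\beta'}(T,q_0)|\le C\sum_i\big(d_B(S_i,S_i')+|\beta_i-\beta_i'|\big). \tag{11}$$

*Proof.* Take $\xi_{i,k}=L_iG_{i,k}$ with standard Gaussian $G_{i,k}$, and let policies depend on the past of $G$. This does not change $v_N$. For a fixed policy with finite expected entropy cost, the joint law of the quotes and $G$ does not depend on $L$, and
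$$q_k=q_0+I_k+\sum_iH_iL_iB_{i,k},\qquad I_k=\tau\sum_{l<k}f(\epsilon_l),\qquad B_{i,k}=\sqrt\tau\sum_{l<k}h_i(\epsilon_l)G_{i,l}.$$
The martingales $B_i$ are mutually orthogonal, and $\mathbb EB_{i,k}B_{i,k}^\top=\tau\sum_{l<k}\mathbb Eh_i(\epsilon_l)^2\,\mathrm{Id}$. Put
$$\kappa_i=\tau\sum_{l<N}t_{N-l}\,\mathbb Eh_i(\epsilon_l)^2\ge0 .$$
The part of $\tau\sum_{k=1}^N\mathbb E\,q_k^\top Aq_k$ that is quadratic in $L$ equals $\sum_i\kappa_i\operatorname{tr}(L_i^\top A_iL_i)$. The total expected charge equals $\sum_i\kappa_i\lambda_i\beta_i$, with the same weights.

Substituting $\beta_i=\delta_i^2-|L_i-\widehat\Sigma_i^{1/2}|^2$, the objective of this policy becomes
$$\text{(affine in }L)+\tau\sum_{k=1}^N\mathbb E\psi(q_k)+\sum_i\kappa_i\operatorname{tr}\big(L_i^\top(\lambda_i\mathrm{Id}-A_i)L_i\big).$$
Every term is convex in $L$. Taking the supremum over policies and then the limit in $N$ preserves convexity.

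Since $\mathbb E|I_k|^2$ and $\mathbb E|B_{i,k}|^2$ are bounded, the objective is also locally Lipschitz in the free variables $(L,\beta)$, uniformly in the policy and in $N$. Choosing optimal factors in the definition of $d_B$ gives (11). ∎

### A.3 Step 3: Nature's Strategy

Let $Z_i\sim\widehat{\mathbb Q}_i$. Apply the pseudoinverse of $\widehat\Sigma_i^{1/2}$ to $Z_i$, and add an independent standard Gaussian vector on $\ker\widehat\Sigma_i$. This gives a zero-mean vector $G_i$ with identity covariance, a finite third moment, and $\widehat\Sigma_i^{1/2}G_i=Z_i$.

**Proposition 3.** *Let $L$ be feasible in (5), let $\beta$ be its reserve, and let $\mathbb P_i$ be the law of $L_iG_i$. Then $\overline V_N\le v_N(q_0)$ for every $N$.*

*Proof.* Let $u_i$ be a unit top eigenvector of $A_i$. Independently of $G_i$, let $\theta_i$ equal $\pm\sqrt{\beta_i/\alpha}\,u_i$ with probability $\alpha/2$ each, and zero otherwise. Let $\mathbb Q_i^\alpha$ be the law of $L_iG_i+\theta_i$. Then $\mathbb Q^\alpha\in\mathcal U$, because
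$$\mathbb E|L_iG_i+\theta_i-Z_i|^2=|L_i-\widehat\Sigma_i^{1/2}|^2+\beta_i=\delta_i^2 .$$

The recursion (9) for $\mathbb Q^\alpha$ with no reserve has the same $r_\tau$ as the recursion for $(\mathbb P,\beta)$. By the Lipschitz bound, the uniform distance between the two recursions grows by at most $C\sum_i\mathbb E|\theta_i|\le C\sqrt\alpha$ per step. Hence
$$\sup_\pi J_N(\pi,\mathbb Q^\alpha)\le v_N(q_0)+CN\sqrt\alpha .$$
Let $\alpha\to0$. ∎

### A.4 Step 4: A Lower Bound in Convex Order

Write $\mathbb P\preceq\mathbb P'$ if $\int g\,d\mathbb P\le\int g\,d\mathbb P'$ for every finite convex $g$. When both laws have mean zero, it suffices to consider $g\ge0$ with $g(0)=0$. In this step we treat one flow, drop its index, and write $p$ for its dimension.

**Proposition 4.** *Let $\xi\sim\mathbb Q$ have mean zero and $\mathbb E|\xi|^2\le\varrho^2$, and let $K\ge\varrho^2+1$.*

*(a) We have $\mathbb Q^\flat\preceq\mathbb Q$, and the atom added in $\mathbb Q^\flat$ has norm at most $\varrho^2$.*

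*(b) If $\mathbb P,\mathbb P'$ are zero-mean laws on $\{|x|\le K\}$ with $W_1(\mathbb P,\mathbb P')\le K^{-3}$, then $\mathbb P\preceq\mathbb P'*\operatorname{Law}(\zeta)$.*

*(c) If $W_2(\mathbb Q,\widehat{\mathbb Q})\le\delta$ and $S^\flat=\operatorname{Cov}\mathbb Q^\flat$, then*
$$d_B^2(S^\flat,\widehat\Sigma)+\operatorname{tr}(\operatorname{Cov}\mathbb Q-S^\flat)\le\delta^2+CK^{-1/2}.$$

*Proof.* Write $\xi'=\xi\mathbf 1_{|\xi|\le K}$, $\xi''=\xi-\xi'$ and $\vartheta=\Pr(|\xi|>K)\le\varrho^2/K^2$.

(a) The added atom is $x_0=(K-1)\mathbb E\xi''$, and $|\mathbb E\xi''|\le\varrho^2/K$. If $\vartheta>0$, then $(K-1)\vartheta\le1$, so convexity and Jensen's inequality give
$$g(x_0)\le(K-1)\,\vartheta\,g(\mathbb E\xi''/\vartheta)\le(K-1)\,\mathbb Eg(\xi'').$$
The resulting bound is trivial if $\vartheta=0$. Since $g(\xi)=g(\xi')+g(\xi'')$, we get $\int g\,d\mathbb Q^\flat\le(1-K^{-1})\mathbb Eg(\xi)$.

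(b) Let $\Gamma=\max_{|x|\le2K}g(x)$. Then $g$ is $\Gamma/K$-Lipschitz on $\{|x|\le K\}$, so
$$\int g\,d\mathbb P\le\int g\,d\mathbb P'+K^{-4}\Gamma .$$
Fix $|x|\le K$. The convex hull of the $2p$ points $x\pm9p^{3/2}Ke_l$ contains the ball of radius $8pK$ about the origin. As $g(0)=0$, the maximum of $g$ on that ball is at least $4p\Gamma$. The average of $g$ over the $2p$ points is therefore at least $2\Gamma$, while $g(x)\le\Gamma$. Thus $\mathbb Eg(x+\zeta)\ge g(x)+K^{-4}\Gamma$. Integrate against $\mathbb P'$.

(c) Couple $\xi$ optimally with $Z\sim\widehat{\mathbb Q}$. Since $\xi'\cdot\xi''=0$, Hölder's inequality gives
$$\mathbb E|\xi'-Z|^2+\mathbb E|\xi''|^2=\mathbb E|\xi-Z|^2+2\mathbb E[\xi''\cdot Z]\le\delta^2+2\varrho\|Z\|_4\,\vartheta^{1/4}\le\delta^2+CK^{-1/2}.$$
By the bound on $x_0$, we have $|S^\flat-\operatorname{Cov}\xi'|\le C/K$ and $\operatorname{tr}(\operatorname{Cov}\mathbb Q-S^\flat)\le\mathbb E|\xi''|^2+C/K$. Now apply both inequalities in (2). ∎

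### A.5 Proof of Theorem 1

Convexity and attainment of the minimum follow from Proposition 2. Propositions 3 and 1(b) give $\overline V_N\le V+CN^{-1/6}$. It remains to bound the performance of $\pi^N$.

Let $\mathbb Q$ be any family of zero-mean laws with second moments at most $\varrho^2$. Put $S_i^\flat=\operatorname{Cov}\mathbb Q_i^\flat$ and
$$e(\mathbb Q)=\sum_i\big(\operatorname{tr}(\operatorname{Cov}\mathbb Q_i-S_i^\flat)-b_i(S^\flat)\big)_+ .$$
We claim that for large $N$, uniformly in such $\mathbb Q$,
$$J_N(\pi^N,\mathbb Q)\ge U_{S^\flat,\,b(S^\flat)}(T,q_0)-C\,e(\mathbb Q)-C/K. \tag{12}$$

*Estimation.* Let $\mathcal G$ be the event that $W_1(\widetilde{\mathbb Q}_i^K,\mathbb Q_i^K)\le K^{-3}/2$ for all $i$. Partition the ball of radius $K$ into $O(u^{-p})$ cells of diameter at most $uK$. With $u=k_0^{-1/(p+2)}$, this gives
$$\mathbb EW_1(\widetilde{\mathbb Q}_i^K,\mathbb Q_i^K)\le uK+CK(u^{-p}/k_0)^{1/2}\le CK^{-4}.$$
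One observation changes this distance by at most $2K/k_0$, and $k_0\ge K^{15}$. For large $N$, the bounded differences inequality yields
$$\Pr(\mathcal G^c)\le m\exp\big(-k_0/(32K^8)\big)\le m\exp(-K^7/32).$$

On $\mathcal G$, the means of $\widetilde{\mathbb Q}_i^K$ and $\mathbb Q_i^K$ differ by at most $K^{-3}/2$. Hence $\mathbb P_i$ and $\mathbb Q_i^\flat$ are supported in the ball of radius $K$, and $W_1(\mathbb P_i,\mathbb Q_i^\flat)\le K^{-3}$. Proposition 4(a,b) and (2) give
$$\mathbb P_i\preceq\operatorname{Law}(\xi_i+\zeta_i),\qquad|S_i-S_i^\flat|\le2K^{-2},\qquad|\beta_i-b_i(S^\flat)|\le C/K. \tag{13}$$

*Verification on $\mathcal G$.* Condition on the first $k_0$ periods, and replace the noise $\mathbb P$ by $\xi+\zeta$ in the expectation of (8). By (13), applied one flow at a time, the expectation of the convex part does not decrease.

The matrix $E_i=\operatorname{Cov}(\xi_i+\zeta_i)-S_i$ is positive semidefinite, again by (13). The quadratic part therefore decreases by
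$$\tau t_j\sum_ih_i^2\operatorname{tr}(A_iE_i)\le\tau t_j\sum_ih_i^2\lambda_i\operatorname{tr}E_i\le\tau t_jc_\beta(\epsilon)+C\tau\big(e(\mathbb Q)+K^{-1}\big),$$
where we used $\mathbb E|\zeta_i|^2\le CK^{-2}$. The first term on the right is exactly the charge in (3). With $j=N-k$ and $\mathbb E_k$ denoting expectation given the past, the Gibbs formula gives
$$v_j(y_k)\le\mathbb E_k\big[\tau R(\epsilon_k)-\tau\varphi(y_{k+1})-\gamma\tau\,\mathrm{KL}(\pi_k|\mu)+v_{j-1}(y_{k+1})\big]+C\tau\big(e(\mathbb Q)+K^{-1}\big).$$
Sum over $k\ge k_0$. On $\mathcal G$, the conditional objective of these periods, with $y$ in place of $q$, is at least $v_{N-k_0}(q_{k_0})-Ce(\mathbb Q)-C/K$.

Four further errors are each at most $C/K$ in expectation.

- The first $k_0$ periods cost at most $Ck_0\tau$.
- Replacing $y$ by $q$ in the penalty costs $C/K$. Indeed, $y-q$ is a martingale with second moment at most $CK^{-2}$, and $|\varphi(y)-\varphi(q)|\le C(\langle y\rangle+\langle q\rangle)|y-q|$.
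- Replacing $v_{N-k_0}(q_{k_0})$ by $v_N(q_0)$ costs $C\sqrt{k_0\tau}$, by Proposition 1(a).
- Replacing $v_N(q_0)$ by $U_{S^\flat,b(S^\flat)}(T,q_0)$ costs $C(K\sqrt\tau)^{1/3}+C/K$. This follows from (11), (13) and Proposition 1(b) with $M=CK$.

*The event $\mathcal G^c$.* Each $\mathbb P_i$ is always supported in the ball of radius $K^2$. The relative entropy of a Gibbs law is at most the oscillation of its exponent. By the Lipschitz bound in Proposition 1(a), $\gamma\tau\,\mathrm{KL}(\pi_k|\mu)\le CK^4\langle y_k\rangle$. The expected entropy cost on $\mathcal G^c$ is thus at most $CNK^4\Pr(\mathcal G^c)^{1/2}$.

Since $\mathcal G$ is determined by the first $k_0$ periods, for $k\ge k_0$ we also have
$$\mathbb E\big[\langle q_k\rangle^2\mathbf 1_{\mathcal G^c}\big]\le C\Pr(\mathcal G^c)+C\,\mathbb E|q_{k_0}-q_0|^2\le C\Pr(\mathcal G^c)+Ck_0\tau .$$
Both contributions are at most $C/K$. This proves (12).

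*Conclusion.* Second moments are uniformly bounded on $\mathcal U$. For $\mathbb Q\in\mathcal U$, Proposition 4(a) gives $\operatorname{tr}(\operatorname{Cov}\mathbb Q_i-S_i^\flat)\ge0$. Proposition 4(c) then gives
$$e(\mathbb Q)\le CK^{-1/2},\qquad d_B(S_i^\flat,\widehat\Sigma_i)\le\delta_i+CK^{-1/2}.$$
Choose a factor of $S_i^\flat$ nearest to $\widehat\Sigma_i^{1/2}$, and let $L_i$ be its projection onto the feasible ball of (5). The projection moves it by at most $CK^{-1/2}$, and the reserve of $L_i$ equals $b_i(S^\flat)$. By (11) and (12),
$$J_N(\pi^N,\mathbb Q)\ge\Phi(L)-CK^{-1/2}\ge V-CN^{-a}.\qquad∎$$

## Appendix B. Proof of Theorem 2

*Regularity.* Fix a feasible $s$ with reserve $\beta$. Put $\nu=\sum_ih_i^2s_i^2$, $\bar\beta=\sum_ih_i^2\beta_i$ and
$$\mathcal H(x)=\gamma\log\int e^{(R+fx)/\gamma}\,d\mu .$$
Since $\delta_i<\sigma_i$, the variance $\nu$ is bounded away from zero. All derivatives of $\mathcal H$ of positive order are bounded. For $W=U+\eta tq^2$, equation (4) reads
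$$W_t=\tfrac\nu2W_{qq}+\mathcal H(W_q-2\eta tq)-\eta t(\nu+\bar\beta),\qquad W(0,\cdot)=0. \tag{14}$$

The derivative of the heat kernel has $L^1$ norm at most $Ct^{-1/2}$. Duhamel's formula for $W_q$ is therefore a contraction in a time-weighted supremum norm, and it yields a solution. Differentiating the formula and applying the singular Gronwall inequality bounds $\partial_q^lW$ successively for every $l\ge1$, uniformly in $s$.

By (14), $\partial_t\partial_q^lW$ is bounded for $l\ge1$, and $|W_{tt}|\le C\langle q\rangle$. The same Duhamel estimate, applied to the difference of two solutions, shows that $W_q$ is uniformly Lipschitz in $s$.

*Upper bound.* Let $Z_i\sim\widehat{\mathbb Q}_i$ be independent. Put $Z_i'=s_iZ_i/\sigma_i$ and $m_3=\mathbb E(\sum_ih_iH_iZ_i')^3$. For $U=W-\eta tq^2$, Taylor's formula and (14) give, uniformly in $\epsilon$,
$$\begin{aligned}&\tau(R-\eta t\bar\beta)+\mathbb E\big(U(t-\tau,\cdot)-\tau\varphi\big)(q+D(\epsilon,Z'))\\&\qquad=U+\tau\big[R+fU_q-\mathcal H(U_q)\big]+\tfrac16\tau^{3/2}m_3W_{qqq}+O(\tau^2\langle q\rangle),\end{aligned} \tag{15}$$
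with the right side evaluated at $(t,q)$. Apply the Gibbs formula and sum over periods. The recursion with noise $Z'$ satisfies $|v_j-U(t_j,\cdot)|\le C\sqrt\tau\langle q\rangle$.

This solution is therefore the function of Proposition 1, and $W$ is convex in $q$. Proposition 3 gives $\overline V_N\le V+CN^{-1/2}$.

*Lower bound.* Fix $\mathbb Q\in\mathcal U$ and take $s_i=s_i(\mathbb Q_i)$. Couple $\xi_i$ and $Z_i$ monotonically, independently across $i$, and put $\omega_i=\xi_i-Z_i'$. Then $\mathbb E\omega_i=\mathbb E\omega_iZ_i=0$, and
$$(s_i-\sigma_i)^2+\mathbb E\omega_i^2=W_2^2(\mathbb Q_i,\widehat{\mathbb Q}_i)\le\delta_i^2 .$$
So $s$ is feasible and $\mathbb E\omega_i^2\le\beta_i$. By convexity of $W(t-\tau,\cdot)$,
$$W(q+D(\epsilon,\xi))\ge W(q+D(\epsilon,Z'))+\sqrt\tau\,W_q(q+D(\epsilon,Z'))\sum_ih_iH_i\omega_i .$$
Expand $W_q$ to first order in the bounded variable $\sqrt\tau Z'$. The constant and linear terms are orthogonal to $\omega$, so the last summand has expectation $O(\tau^{3/2})$.

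Replacing $Z'$ by $\xi$ lowers the quadratic part by at most $\tau\eta t\bar\beta$. Combining this with (15),
$$\tau R+\mathbb E^{\mathbb Q}\big(U(t-\tau,\cdot)-\tau\varphi\big)(q+D)\ge U+\tau\big[R+fU_q-\mathcal H(U_q)\big]-C\tau^{3/2}\langle q\rangle .$$

Policy (7) uses a slope $\hat x$ in place of $x=U_q$, with $|\hat x-x|\le C|\hat s_k-s|$. Its loss in the Gibbs formula is
$$\mathcal H(x)-\mathcal H(\hat x)-\mathcal H'(\hat x)(x-\hat x)\le C|\hat s_k-s|^2 .$$
Summing over periods gives
$$J_N\ge\Phi(s)-C\sqrt\tau-C\tau\sum_{k<N}\mathbb E|\hat s_k-s|^2 .$$

Because the center is bounded, $|\hat s_{i,k}-s_i|\le C\int|F_k-F|\,dx$, where $F$ is the distribution function of $\mathbb Q_i$ and $F_k$ is its empirical version. On $|x|\le\sqrt k$, the integrand has $L^2$ norm at most $Ck^{-1/2}\min(1,|x|^{-1})$. The rest of the integral is at most the sum of the empirical and true means of $(|\xi_i|-\sqrt k)_+$, and this sum has $L^2$ norm at most $Ck^{-1/2}$.

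Hence $\mathbb E|\hat s_k-s|^2\le C(1+\log k)^2/k$ for $k\ge1$. The estimation loss is $O(N^{-1}\log^3N)$, and $J_N\ge V-CN^{-1/2}$.

*Sharpness.* Take $f$ not $\mu$-almost surely constant, so that $\mathcal H''>0$, and fix $s=\sigma+\delta$. Let $Y$ solve
$$Y_t=\tfrac\nu2Y_{qq}+\mathcal H'(U_q)Y_q+\tfrac16W_{qqq},\qquad Y(0,\cdot)=0 .$$
It obeys the same derivative bounds as $W$. Repeat (15) with $U+\sqrt\tau\,m_3Y$ in place of $U$. After the Gibbs maximization, the terms of order $\tau^{3/2}$ cancel, so
$$v_N(q_0)=\Phi(s)+\sqrt\tau\,m_3Y(T,q_0)+O(\tau).$$

The function $Y$ cannot vanish on a strip $[0,t_0]\times\mathbb R$. If it did, then $W_{qqq}=0$ there, and boundedness of $W_q$ would force $W_{qq}=0$. Differentiating (14) twice in $q$ would then give $\mathcal H''=0$.

Choose $(T,q_0)$ with $Y(T,q_0)\ne0$ and $T$ so small that Theorem 3(b) gives $\Phi(s)=V$. Both $Y$ and $V$ depend on the centers only through $\sigma$, so we can choose their skewness to make $m_3Y(T,q_0)<0$. Proposition 3 now gives $V_N\le V-cN^{-1/2}$ for large $N$. ∎

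## Appendix C. Proof of Theorem 3

(a) For fixed $\mathbb Q^0$, we have $S_i^\flat\to\operatorname{Cov}\mathbb Q_i^0$ and $e(\mathbb Q^0)\to0$ as $K\to\infty$. By (11), the right side of (12) tends to $\Phi(L)\ge V$, where $L_i$ is a factor of $\operatorname{Cov}\mathbb Q_i^0$ nearest to $\widehat\Sigma_i^{1/2}$.

For a scalar flow, $d_B=|\hat\sigma_n-\sigma_0|$. By the delta method, $\sqrt n(\hat\sigma_n-\sigma_0)$ is asymptotically centered normal with variance $(m_4-\sigma_0^4)/(4\sigma_0^2)$.

(b) Put $\Psi(s)=U_s^0(T,q_0)+\frac{\eta T^2}{2}\sum_ih_i^2s_i^2$. By the representation in Proposition 2, $\Psi$ is a limit of suprema of affine functions of $s$. Since $|\mathbb E[(q_0+I_k)B_{i,k}]|\le|h_i|\|f\|_\infty t_k^{3/2}$, its Lipschitz constant in $s_i$ is at most
$$2\eta|h_i|\|f\|_\infty\int_0^Tt^{3/2}dt=\tfrac45\eta|h_i|\|f\|_\infty T^{5/2}\le\eta T^2h_i^2\sigma_i .$$
By (6), $\Phi(s)=\Psi(s)-\eta T^2\sum_ih_i^2\sigma_is_i+\text{const}$. So $\Phi$ is nonincreasing in each $s_i$.

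(c) Clearly $U_s^0(T,q_0)\le T\|R\|_\infty$. For a lower bound, quote from $\mu$ conditioned on $\{f<0\}$ when $q_k>0$, and on $\{f>0\}$ otherwise. The entropy cost per unit time is bounded, and the drift toward zero is at least some $b>0$. With Gaussian noise and $\tau\le1$, Taylor's formula gives
$$\mathbb E_k|q_{k+1}|^3-|q_k|^3\le-3b\tau q_k^2+C\tau\langle q_k\rangle\le-b\tau q_k^2+C\tau,$$
where $C$ does not depend on $T$ or on feasible $s$. Summing shows that $|U_s^0(T,q_0)|\le C(1+T)$. The remaining claims follow from (6) by comparing a minimizer with $s=\sigma$.

(d) Apply Proposition 3 with $L=\widehat\Sigma^{1/2}$, so that $\beta^\pm=\delta^2$, and drop the inventory and entropy costs. Since $\sup_{\epsilon>0}(\epsilon-c)\Lambda e^{-\epsilon/\ell}=\Lambda\ell e^{-1-c/\ell}$ for $c\ge0$,
$$V_N\le2\tau\sum_{j=1}^N\Lambda\ell\,e^{-1-\eta\delta^2t_j/\ell}\le\frac{2\Lambda\ell^2}{e\,\eta\,\delta^2}.\qquad∎$$
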